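\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}
\usetikzlibrary{arrows}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\game}{\mathcal{G}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\memof}{\operatorname{mem}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\vin}{\mathit{in}}
\newcommand{\vout}{\mathit{out}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\Mem}{\mathsf{Mem}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

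\title{Adam's Memory in Generalized Reachability Games with Target Sets of Size Two Is Hard to Compute and to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Adam wins a generalized reachability game if he keeps Eve away from one of $k$ target sets.
For target sets of size at most two, four memory states were thought to be enough for him, until Neider found games that need five and six.
We prove lower bounds for determining how many states such a game needs.
For every fixed $m \geq 2$, it is $\Sigma_2^p$-complete to decide whether Adam wins with $m$ states, even if he is known to need either $m$ or $m+1$.
In particular, no constant bounds his memory, and recognizing the counterexamples to the four-state bound is $\coNP^{\NP}$-hard.
Furthermore, for every constant $g \geq 2$, it is NP-hard to tell games that Adam wins positionally from games in which he needs at least $g$ states.
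Unless NP has quasi-polynomial algorithms, his memory cannot be approximated in polynomial time within a factor $(\log k)^{1-\varepsilon}$.
Our arenas contain cycles.
The results hold for memory that reads edges, vertices, or only colors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{generalized reachability game} is played by Eve and Adam on a finite directed graph with target sets $F_1, \dots, F_k$.
Eve wants the play to meet all of these sets, and Adam wants it to miss one.
Deciding the winner takes polynomial time for target sets of size one and is PSPACE-complete for size three~\cite{FH,Bose}.
For size two, Fijalkow and Horn~\cite{FH} and Bose et al.~\cite{Bose} proposed to study Adam's memory.
If he never needed more than four states, one could guess his strategy and then check it, which would give a $\coNP^{\NP}$ upper bound.

Neider~\cite{Neider} refuted the four-state bound with two games in which Adam needs five and six states.
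He also gave an acyclic game that needs three.
He found these games by computer search, confirmed their memory requirements with SAT solvers, and observed that all three lower bounds have the same proof: a few paths of Eve lead to a common vertex, and Adam has to tell any two of them apart.
This suggests asking how far such a search and such proofs can be taken.
Do the games that need more than four states have a simple description?
Does every lower bound have a short witness, like Neider's lists of paths?
Can the required memory at least be estimated efficiently?

\paragraph{Contributions.}
Under standard complexity assumptions, all three answers are negative.
Throughout, target sets have size at most two, strategies are deterministic, and arenas may contain cycles.

First, Section~\ref{sec:exact} turns every formula $\Phi = \exists X \, \forall Y \, \psi$ and every $m \geq 2$ into a game in which Adam needs exactly $m$ states if $\Phi$ is true, and exactly $m+1$ otherwise.
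Hence, deciding whether Adam wins with $m$ states is $\Sigma_2^p$-complete for every fixed $m \geq 2$.
The six states of~\cite{Neider} can thus be replaced by any number, and the case $m = 4$ shows that recognizing the counterexamples to the four-state bound is $\coNP^{\NP}$-hard.
Unless $\NP = \coNP$, neither upper nor lower bounds on Adam's memory have short certificates in general, and the problem has no polynomial-time encoding into SAT.
Even checking a given two-state strategy is coNP-complete, whereas positional strategies can be checked in polynomial time.

Second, Section~\ref{sec:gap} shows that the memory is hard to approximate.
For every constant $g \geq 2$, it is NP-hard to distinguish games that need one state from games that need at least~$g$.
Unless $\NP \subseteq \mathrm{DTIME}(2^{\mathrm{polylog}\, n})$, no polynomial-time algorithm achieves the factor $(\log k)^{1-\varepsilon}$ for any $\varepsilon > 0$.

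Adam wins every game that we construct, so none of the hardness comes from deciding the winner.
By padding, the results extend to disjoint target sets and to memory that reads only vertices or only colors (Section~\ref{sec:models}).

\paragraph{How the results were obtained.}
Both reductions use one gadget, the \emph{ladder} of Section~\ref{sec:ladders}.
The main new idea is to let Adam use Eve as external storage.
Two target sets of size two can force her to repeat one of his choices at a later point.
Ladders, in turn, can occupy his whole memory and thereby erase a bit that he needs at the end of the game.
He then has to send this bit through Eve, along routes that she may close according to a truth assignment.
No computer search was used, and the proofs have not been machine-checked.

\paragraph{Related work.}
The closest earlier work is~\cite{Neider}.
Our ladders share a feature with the cyclic games there and with L\"oding's example~\cite[Fig.~5]{FH}: Adam's moves lead back to vertices that Eve could have visited earlier.
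Representing clauses by target sets goes back to the hardness proof in~\cite{FH}.
The amplification in Section~\ref{sec:gap} is that of Kasperski and Zieli\'nski~\cite{KZ} for min-max shortest paths, and its first level is the classical reduction to paths with forbidden pairs~\cite{GMO}.
Our contribution in that section is the translation into memory.

The memory of a safety objective over \emph{all} arenas is characterized in~\cite{CFH}, and minimizing it is NP-complete for regular objectives and memory that reads colors~\cite{BFRV}.
In our problem, the arena is part of the input.
Kupferman and Shenwald~\cite{KS} study the complexity of games in which players are restricted to positional strategies.

\section{Preliminaries}
\label{sec:prelims}

Our terminology is that of~\cite{Neider}.
We write $\Sigma_2^p$ for $\NP^{\NP}$, and logarithms are binary.

\subsection{Arenas, Games and Strategies}

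An \emph{arena} is a finite directed graph $(V,E)$ in which every vertex has a successor and is owned by either Eve or Adam.
The owner of the current vertex picks the next one.

\begin{definition}[Game]
A \emph{game} $\game$ consists of an arena, an initial vertex $s$, and target sets $F_1, \dots, F_k \subseteq V$ with $|F_i| \leq 2$.
A \emph{play} is an infinite path from $s$.
It is won by Eve if it visits every $F_i$, and by Adam otherwise.
\end{definition}

The \emph{colors} of a vertex are the indices of the target sets that contain it.
We allow target sets to overlap until Section~\ref{sec:models}.

\subsection{Memory}

\begin{definition}[Strategy with memory]
A \emph{strategy} $\sigma$ of Adam \emph{with $m$ states} consists of a set $M$ of size $m$, an initial state $q_0 \in M$, an update function $\mu \colon M \times E \to M$, and a function $\nu$ that assigns a successor $\nu(u,q)$ of $u$ to each vertex $u$ of Adam and each $q \in M$.
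The state starts as $q_0$ and is updated along every edge of the play.
The play is \emph{consistent} with $\sigma$ if Adam moves to $\nu(u,q)$ whenever it is at his vertex $u$ in state~$q$.
The strategy is \emph{winning} if he wins all plays that are consistent with it.
\end{definition}

A strategy with one state is \emph{positional}.
If Adam has a winning strategy, then $\memof(\game)$ is the least number of states of such a strategy.
Let $\Mem_m$ be the problem of deciding whether Adam has a winning strategy with $m$ states in a given game.
The following upper bounds are the guess-and-check argument of~\cite{FH}.

\begin{lemma}
\label{lem:upper}
Deciding whether a given strategy is winning is in $\coNP$.
Moreover, $\Mem_m \in \Sigma_2^p$ for every fixed $m$, and $\Mem_1 \in \NP$.
\end{lemma}

\begin{proof}
A strategy with $m$ states loses if and only if some finite path from $s$ that is consistent with it visits all target sets.
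Cut such a path at the first visit of each target set.
Within each piece, we can remove the part between two occurrences of the same vertex and state.
So a path with at most $km|V|$ edges suffices, which gives the first two claims.
Fixing a positional strategy leaves a game in which only Eve has choices.
For target sets of size at most two, such games can be solved in polynomial time~\cite[Theorem~3.7]{Bose}.
\end{proof}

\section{Ladders and Threads}
\label{sec:ladders}

Each of our arenas is a \emph{series} of gadgets.
A gadget has an entry without incoming edges and an exit without outgoing edges.
In a series, the exit of each gadget is identified with the entry of the next, the first entry is the initial vertex, and the last exit gets a self-loop.
Eve owns all vertices that we do not explicitly give to Adam.

The simplest gadget is the \emph{choice} of a Boolean variable $v$.
Its entry has two successors $v^0$ and $v^1$, both of which lead to the exit.
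The \emph{value} of $v$ in a play is the bit $b$ for which $v^b$ is visited, and it is chosen by the owner of the entry.
By deleting one of the two edges out of the entry, we obtain a \emph{constant}.

\begin{definition}[Ladder]
Let $p \geq 0$ and $J \subseteq \set{1, \dots, p}$.
The \emph{ladder} with \emph{rungs} $0, \dots, p$ and \emph{tests} $J$ has an entry $\vin$, an exit $\vout$, two \emph{ends} $r_i$ and $\ell_i$ for each rung $i$, and a vertex $c_j$ of Adam for each $j \in J$.
Its edges are
\begin{align*}
&\vin \to r_0, \quad \vin \to \ell_0, \quad r_p \to \vout, \quad \ell_p \to \vout, \\
&r_{j-1} \to r_j, \quad r_{j-1} \to \ell_j, \quad \ell_{j-1} \to \ell_j && \text{for } 1 \leq j \leq p, \\
&\ell_j \to c_j, \quad c_j \to r_j, \quad c_j \to \ell_0 && \text{for } j \in J.
\end{align*}
At $c_j$, Adam moves \emph{forward} if he picks $r_j$, and \emph{back} if he picks $\ell_0$.
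\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth, semithick,
  eve/.style={draw, circle, minimum size=8mm, inner sep=1pt},
  adam/.style={draw, rectangle, minimum size=7mm, inner sep=1pt}]
  \node[eve]  (i)  at (0,0)      {$\vin$};
  \node[eve]  (r0) at (1.5,1.6)  {$r_0$};
  \node[eve]  (r1) at (4.7,1.6)  {$r_1$};
  \node[eve]  (r2) at (7.9,1.6)  {$r_2$};
  \node[eve]  (l0) at (1.5,-1.6) {$\ell_0$};
  \node[eve]  (l1) at (4.7,-1.6) {$\ell_1$};
  \node[eve]  (l2) at (7.9,-1.6) {$\ell_2$};
  \node[adam] (c1) at (4.7,0)    {$c_1$};
  \node[adam] (c2) at (7.9,0)    {$c_2$};
  \node[eve]  (o)  at (9.7,0)    {$\vout$};
  \path[->]
    (i) edge (r0) (i) edge (l0)
    (r0) edge (r1) (r1) edge (r2) (l0) edge (l1) (l1) edge (l2)
    (r0) edge (l1) (r1) edge (l2)
    (r2) edge (o) (l2) edge (o)
    (l1) edge (c1) (l2) edge (c2)
    (c1) edge (r1) (c2) edge (r2)
    (c1) edge[dashed] (l0) (c2) edge[dashed] (l0);
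\end{tikzpicture}
\caption{The ladder with rungs $0,1,2$ and tests $\set{1,2}$.
Adam owns the squares, and his moves back are dashed.}
\label{fig:ladder}
\end{figure}

Figure~\ref{fig:ladder} shows an example.
A \emph{passage} is a path from $\vin$ to $\vout$.
For $0 \leq i \leq p+1$, the passage
\[
\kappa_i = \vin \; r_0 \cdots r_{i-1} \; \ell_i \cdots \ell_p \; \vout
\]
visits one end of each rung and no vertex of Adam, so Eve can always take it.
A passage \emph{breaks} rung $i$ if it visits all of $r_0, \dots, r_i$ and all of $\ell_i, \dots, \ell_p$.

Adam can prevent this for any one rung.
We say that he \emph{obeys rule $i$} in a ladder if he moves forward at every $c_j$ with $j > i$ and back at every $c_j$ with $j \leq i$.

\begin{lemma}
\label{lem:rule}
A play in which Adam obeys rule $i$ in a ladder visits at most one end of rung $i$ of this ladder.
\end{lemma}

\begin{proof}
Let $A$ consist of $\vout$, all vertices after it, and the vertices $r_j, \ell_j, c_j$ with $j > i$.
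Let $B$ consist of $A$ and the vertices $\ell_j, c_j$ with $j \leq i$.
Under rule $i$, the play cannot leave $A$, and it cannot leave~$B$.
All successors of $r_i$ lie in $A$ and $\ell_i \notin A$, so $\ell_i$ is not visited after $r_i$.
Since $\ell_i \in B$ and $r_i \notin B$, the vertex $r_i$ is not visited after $\ell_i$.
\end{proof}

The tests force Adam to know at the entry which rung matters.
Fix a strategy $\sigma$.
A state $q$ \emph{defends} rung $i$ of a ladder if no passage that starts in state $q$ and is consistent with $\sigma$ breaks rung~$i$.

\begin{lemma}
\label{lem:test}
If $i < j$ and $j$ is a test of a ladder, then no state defends both rung $i$ and rung $j$.
\end{lemma}

\begin{proof}
Starting in any state, Eve plays $\vin\, r_0 \cdots r_{j-1}\, \ell_j\, c_j$.
If Adam moves forward, she continues with $r_j\, \ell_{j+1} \cdots \ell_p\, \vout$ and breaks rung $j$.
If he moves back, she continues with $\ell_0 \cdots \ell_p\, \vout$ and breaks rung~$i$.
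\end{proof}

We connect ladders to variables by target sets.
For a rung $\rho$, we denote its ends by $r(\rho)$ and $\ell(\rho)$.

\begin{definition}[Thread]
Let $u \neq v$ be variables, and let $\rho_1, \dots, \rho_f$ be rungs of distinct ladders.
The \emph{thread} from $u$ to $v$ through $\rho_1, \dots, \rho_f$ consists of the $f+1$ target sets
\[
\set{u^0, r(\rho_1)}, \quad \set{\ell(\rho_1), r(\rho_2)}, \quad \dots, \quad \set{\ell(\rho_{f-1}), r(\rho_f)}, \quad \set{\ell(\rho_f), v^1}.
\]
For $f = 0$, it consists of the single set $\set{u^0, v^1}$.
The thread is \emph{tense} in a play if $u$ has value $1$ and $v$ has value $0$.
A play \emph{completes} the thread if it visits all of these sets.
\end{definition}

\begin{lemma}
\label{lem:thread}
A play in which a thread is tense and which visits at most one end of each of its rungs does not complete the thread.
On the other hand, a play completes the thread in each of the following cases:
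\begin{enumerate}[label=(\alph*), nosep]
\item $u$ has value $0$, and the play visits $\ell(\rho_1), \dots, \ell(\rho_f)$;
\item $v$ has value $1$, and the play visits $r(\rho_1), \dots, r(\rho_f)$;
\item for some $1 \leq j \leq f$, the play visits $r(\rho_1), \dots, r(\rho_j)$ and $\ell(\rho_j), \dots, \ell(\rho_f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first claim, the play visits at most $f$ vertices of $f+1$ disjoint sets.
In case~(a), it visits the first listed vertex of each set, and in case~(b) the second.
In case~(c), it visits the second vertex of the first $j$ sets and the first vertex of the others.
\end{proof}

\begin{example}
\label{ex:one-ladder}
Take the constants $h_0 = 1$ and $h_{p+1} = 0$, then Eve's choices of $h_1, \dots, h_p$ in this order, and then one ladder with rungs $0, \dots, p$ and tests $\set{1, \dots, p}$.
For $0 \leq i \leq p$, add a thread from $h_i$ to $h_{i+1}$ through rung $i$.
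This game has $2p+2$ target sets.

Adam wins with $p+1$ states.
He records the largest $i$ with $h_i = 1$, for which the $i$th thread is tense, and obeys rule $i$.
Fewer states do not suffice.
If Eve sets $h_j = 1$ exactly for $j \leq i$, then every passage that breaks rung $i$ completes all threads.
So the state at the entry of the ladder has to defend rung $i$, and these $p+1$ states are distinct by Lemma~\ref{lem:test}.
\end{example}

\section{Either \texorpdfstring{$m$ or $m+1$}{m or m+1} Memory States}
\label{sec:exact}

Let $m \geq 2$, and let
\[
\Phi = \exists X \, \forall Y \, \psi
\quad\text{with}\quad
\psi = \bigvee_{d=1}^{n} (\lambda_{d,1} \wedge \lambda_{d,2} \wedge \lambda_{d,3}),
\]
where $n \geq 1$ and the $\lambda_{d,e}$ are literals over $X \cup Y$.
Deciding whether such a formula is true is $\Sigma_2^p$-complete~\cite{Stockmeyer,Wrathall}.
We need two further gadgets.

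A \emph{query} of an earlier variable $v$ has an entry of Eve with two new successors $y^0$ and $y^1$, both of which lead to the exit.
We call the move to $y^b$ the \emph{answer} $b$.
The query comes with the target sets $\set{v^0, y^1}$ and $\set{v^1, y^0}$.
A play that passes the query visits both sets if and only if the answer is the value of $v$.
In this case, we call the answer \emph{truthful}.

Let $\lambda$ be a literal over an earlier variable $v$.
A \emph{switch} for $\lambda$ that \emph{writes} a new variable $w$ is a query of $v$, with the same target sets but different edges out of $y^0$ and $y^1$.
The answer vertex that makes $\lambda$ true belongs to Adam and has the successors $w^0$ and $w^1$.
The other answer vertex has the only successor $w^0$.
Both $w^0$ and $w^1$ lead to the exit.
Thus, after a truthful answer, Adam chooses the value of $w$ if $\lambda$ is true, and $w$ gets the value $0$ otherwise.

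\begin{example}[The game $\game_{\Phi,m}$]
\label{ex:main}
The arena is the series of the following three parts.
\begin{enumerate}
\item \emph{The opening.}
Adam chooses the variables in $X$, and then Eve chooses those in $Y$.
Next come the constants $h_0 = 1$ and $h_{m+1} = 0$, and then Eve chooses $h_1, \dots, h_m$ in this order.
\item \emph{The relay stages.}
There is one stage for each pair $(d,e)$ with $1 \leq d \leq n$ and $1 \leq e \leq 3$, in lexicographic order.
With $w_{d,0}$ standing for $h_1$, stage $(d,e)$ consists of
\begin{itemize}[nosep]
\item a query of $w_{d,e-1}$,
\item a switch for $\lambda_{d,e}$ that writes $w_{d,e}$,
\item a query of $h_2$, and
\item a ladder with rungs $0, \dots, m$ and tests $\set{2, \dots, m}$.
\end{itemize}
\item \emph{The final stage.}
It consists of queries of $w_{1,3}, \dots, w_{n,3}$ and $h_2$, followed by a ladder with rungs $0, \dots, m$ and the single test $1$.
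\end{enumerate}
The target sets are those of the queries and switches, and those of $m+1$ threads $\theta_0, \dots, \theta_m$.
The thread $\theta_i$ leads from $h_i$ to $h_{i+1}$ through rung $i$ of all $3n+1$ ladders.
The thread $\theta_0$ takes the ladders in the order of the series, and all other threads take them in the reverse order.
\end{example}

The \emph{class} of a play is the largest $i$ with $h_i = 1$.
It lies in $\set{0, \dots, m}$, and $\theta_i$ is tense in a play of class $i$.

The idea is as follows.
The relay ladders force Adam to separate the classes $2, \dots, m$ from each other and from the classes $0$ and $1$.
With only $m$ states, he therefore forgets the difference between the classes $0$ and $1$, which is the value of $h_1$.
However, he needs this value in the final ladder.
Between two ladders he has a spare bit, because Eve reminds him of $h_2$ in time.
He can use this bit to copy $h_1$ to $w_{d,1}$, from there to $w_{d,2}$, and from there to $w_{d,3}$.
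The copy arrives only if the $d$th term of $\psi$ is true.
The directions of the threads ensure that Eve can pass the ladders in the same way in the classes $0$ and $1$, so that her moves there do not reveal $h_1$.

\begin{theorem}
\label{thm:exact}
Let $m \geq 2$.
Adam wins $\game_{\Phi,m}$.
If $\Phi$ is true, then $\memof(\game_{\Phi,m}) = m$, and otherwise $\memof(\game_{\Phi,m}) = m+1$.
\end{theorem}

\begin{proof}
We give the two strategies first and then turn to the lower bounds.

\step{$m+1$ states suffice.}
During the opening, Adam records the class $i$.
He then obeys rule $i$ in every ladder, and his other moves are arbitrary.
By Lemmas~\ref{lem:rule} and~\ref{lem:thread}, no consistent play completes $\theta_i$.

\step{$m$ states suffice if $\Phi$ is true.}
Let $\alpha$ be an assignment to $X$ under which $\psi$ holds for all assignments to $Y$.
The states are $1, \dots, m$, and the initial state is $1$.
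Entering $h_i^1$ with $2 \leq i \leq m$ sets the state to $i$.
After the opening, a state $q \geq 3$ never changes, and the states $1$ and $2$ are updated as follows.
\begin{itemize}
\item In a relay stage, the answer $b$ to either of the two queries sets the state to $1+b$.
The switch does not change the state.
\item In the final stage, the answer $b$ to the first query sets the state to $1+b$.
The answer $1$ to any later query sets it to $2$.
\end{itemize}
All other edges keep the state.
In the opening, Adam chooses $\alpha$.
At a switch, he writes $1$ if and only if the state is $2$.
In a relay ladder, he obeys rule $q$, where $q$ is the current state.
In the final ladder, he moves forward at $c_1$ if and only if the state is $1$.

Consider a consistent play, and let $i$ be its class.
If it contains an answer that is not truthful, then it misses a target set.
So assume that all answers are truthful.
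We show that Adam obeys rule $i$ in every ladder that the play reaches, which implies that the play does not complete $\theta_i$.

If $i \geq 3$, then the state is $i$ from the end of the opening on.
If $i = 2$, then $h_2 = 1$, and the state is $2$ in every ladder, since each ladder directly follows a query of $h_2$.
In both cases, Adam obeys rule $i$ in the relay ladders.
In the final ladder he moves back, as rule $i$ demands.

Now let $i \in \set{0,1}$, so that $h_1 = i$ and $h_2 = 0$.
In every relay ladder, the state is $1$.
Rules $0$ and $1$ agree there, because $1$ is not a test.
In stage $(d,e)$, the state at the switch is $1 + w_{d,e-1}$, and hence $w_{d,e} = w_{d,e-1} \wedge \lambda_{d,e}$.
Therefore,
\[
w_{1,3} \vee \dots \vee w_{n,3} \vee h_2 \;=\; h_1 \wedge \psi \;=\; h_1 .
\]
The updates of the final stage compute this disjunction, so the state in the final ladder is $1+i$.
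Adam thus moves forward if $i = 0$ and back if $i = 1$, which is rule $i$.

\step{$m-1$ states never suffice.}
Let $\sigma$ be a winning strategy.
Since Adam chooses $X$ before Eve has any choice, $\sigma$ determines an assignment $\alpha$ to $X$.
Fix an assignment $\beta$ to $Y$.
For $0 \leq i \leq m$, let $\pi_i$ be the play consistent with $\sigma$ in which Eve
\begin{itemize}[nosep]
\item chooses $\beta$, and sets $h_j = 1$ exactly for $j \leq i$,
\item always answers truthfully, and
\item takes in every ladder the passage $\kappa_i$ if $i \geq 1$, and the passage $\kappa_1$ if $i = 0$.
\end{itemize}
\smallskip
For a ladder $\Lambda$, let $q_i(\Lambda)$ be the state of $\pi_i$ at its entry.
We claim:
\begin{equation}
\label{eq:defend}
\text{the state $q_i(\Lambda)$ defends rung $i$ of $\Lambda$.}
\end{equation}
Suppose not.
Then Eve follows $\pi_i$ to $\Lambda$ and takes a consistent passage that breaks rung $i$.
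Afterwards she keeps answering truthfully.
In all later ladders, she takes $\kappa_{i+1}$ if $i \geq 1$, and $\kappa_0$ if $i = 0$.
The resulting play is consistent with $\sigma$ and visits the target sets of all queries and switches.

In every ladder, this play visits $r_j$ for all $j < i$ and $\ell_j$ for all $j > i$.
So it completes $\theta_j$ for $j < i$ by Lemma~\ref{lem:thread}(b), and for $j > i$ by Lemma~\ref{lem:thread}(a).
It also visits both ends of rung $i$ in~$\Lambda$.
If $i = 0$, it visits $r_0$ in all earlier ladders and $\ell_0$ in all later ones.
If $i \geq 1$, it visits $\ell_i$ in all earlier ladders and $r_i$ in all later ones.
Given the direction of $\theta_i$, Lemma~\ref{lem:thread}(c) applies in both cases.
So Eve wins the play, a contradiction.
This proves~\eqref{eq:defend}.

By~\eqref{eq:defend} and Lemma~\ref{lem:test}, every relay ladder $\Lambda$ satisfies
\begin{equation}
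\label{eq:distinct}
q_i(\Lambda) \neq q_j(\Lambda) \qquad \text{whenever } i < j \text{ and } j \geq 2 .
\end{equation}
In particular, the states $q_1(\Lambda), \dots, q_m(\Lambda)$ are distinct.

\step{$m$ states do not suffice if $\Phi$ is false.}
Suppose that $\sigma$ has $m$ states, and choose $\beta$ such that $\psi$ is false under $\alpha$ and $\beta$.
Let $\Lambda$ be a relay ladder.
By~\eqref{eq:distinct}, the states $q_2(\Lambda), \dots, q_m(\Lambda)$ are $m-1$ distinct states, and they all differ from $q_0(\Lambda)$ and from $q_1(\Lambda)$.
Only one state is left, so $q_0(\Lambda) = q_1(\Lambda)$.
Both $\pi_0$ and $\pi_1$ take the passage $\kappa_1$ through $\Lambda$, so they also have the same state at its exit.
Hence, they begin every stage other than $(1,1)$ in the same state, including the final stage.

Next, we show that each $w_{d,3}$ has the same value in $\pi_0$ and $\pi_1$.
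Some literal $\lambda_{d,e}$ is false under $\alpha$ and $\beta$, and then $w_{d,e} = 0$ in both plays.
Now assume that $w_{d,e'-1}$ has the same value in both plays, where $e < e' \leq 3$.
The two plays begin stage $(d,e')$ in the same state.
They contain the same answers to its first query and to its switch.
So either $w_{d,e'}$ is set to $0$ in both, or Adam chooses it at the same vertex in the same state.
In either case it has the same value in both plays, and the assertion follows by induction.

Thus, $\pi_0$ and $\pi_1$ begin the final stage in the same state and contain the same answers to all of its queries; note that $h_2 = 0$ in both.
They therefore enter the final ladder in the same state.
By~\eqref{eq:defend}, this state defends the rungs $0$ and $1$.
Since $1$ is a test of the final ladder, this contradicts Lemma~\ref{lem:test}.
\end{proof}

\begin{corollary}
\label{cor:exact}
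Fix $m \geq 2$.
\begin{enumerate}[label=(\alph*), nosep]
\item $\Mem_m$ is $\Sigma_2^p$-complete.
It remains $\Sigma_2^p$-hard on games that Adam wins and in which $\memof(\game) \in \set{m, m+1}$.
\item Deciding whether a given strategy with $m$ states is winning is $\coNP$-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are in Lemma~\ref{lem:upper}.
The game $\game_{\Phi,m}$ can be built in time polynomial in $m$ and $|\Phi|$, so Theorem~\ref{thm:exact} gives~(a).
For~(b), let $X$ be empty.
Then the $m$-state strategy in the proof above can be built in polynomial time.
It wins if $\psi$ is a tautology, and otherwise no strategy with $m$ states wins.
Tautology is coNP-hard for formulas of the form of $\psi$.
\end{proof}

\begin{remark}
\label{rem:certificates}
The game $\game_{\Phi,4}$ is a counterexample to the four-state bound if and only if $\Phi$ is false.
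So recognizing such counterexamples is $\coNP^{\NP}$-hard.
Moreover, for $m \geq 2$ the problem $\Mem_m$ is both NP-hard and coNP-hard on games that Adam wins.
Unless $\NP = \coNP$, neither $\memof(\game) \leq m$ nor $\memof(\game) > m$ can therefore always be certified by a witness of polynomial size that is checkable in polynomial time.
This applies to polynomial-time SAT encodings of $\Mem_m$, and to lower-bound proofs that, like those of~\cite{Neider}, list $m+1$ paths together with Eve's replies.
\end{remark}

\section{Either One or Many Memory States}
\label{sec:gap}

The gap in Theorem~\ref{thm:exact} is a single state.
We now show that much larger gaps are still NP-hard.
This time Adam can select the threads that he relies on, and his memory depends on how many of them share a ladder.

A \emph{network} is a finite directed acyclic multigraph with a source, a different sink that is reachable from it, and a family of \emph{bundles}.
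A bundle is a sequence $a_0, \dots, a_p$ of arcs that occur in this order on some path from the source to the sink.
A \emph{cut} is a set $U$ of nodes that contains the source but not the sink, such that no arc leads from outside $U$ into $U$.
A set of arcs \emph{meets} the cut if it contains an arc that leaves $U$.

\begin{example}[The game of a network]
\label{ex:network}
The game $\game(\net)$ of a network $\net$ begins with one variable for each node.
The source is the constant $1$, the sink is the constant $0$, and Eve chooses all other variables.
Then follows, for each bundle $a_0, \dots, a_p$, a ladder with rungs $0, \dots, p$ and tests $\set{1, \dots, p}$, whose rung $i$ \emph{belongs to} the arc $a_i$.
For each arc from $u$ to $v$, there is a thread from $u$ to $v$ through all rungs that belong to this arc, in the order of the series.
\end{example}

\begin{lemma}
\label{lem:network}
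Adam wins $\game(\net)$, and the following hold.
\begin{enumerate}[label=(\alph*), nosep]
\item If some path from the source to the sink contains at most one arc of each bundle, then $\memof(\game(\net)) = 1$.
\item If Adam wins with $m$ states, then some set of arcs meets every cut and contains at most $m$ arcs of each bundle.
\end{enumerate}
\end{lemma}

\begin{proof}
In every play, each path from the source to the sink contains an arc whose thread is tense.
Adam can remember the values of all variables and pick such an arc.
In each ladder in which some rung $i$ belongs to this arc, he obeys rule $i$.
This wins by Lemmas~\ref{lem:rule} and~\ref{lem:thread}.
In the situation of~(a), he can obey these rules for all arcs of the given path at once, since at most one rule applies in each ladder.
The resulting strategy is positional.

For~(b), fix a winning strategy $\sigma$ with $m$ states.
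Let $A$ be the set of arcs $a$ such that every rung that belongs to $a$ is defended by some state.
By Lemma~\ref{lem:test}, each state defends at most one rung of each ladder.
So $A$ contains at most $m$ arcs of each bundle.

Suppose that $A$ does not meet some cut $U$.
For every arc $a$ that leaves $U$, choose a ladder $\Lambda_a$ in which a rung belongs to $a$ and no state defends this rung.
Let Eve give the value $1$ exactly to the nodes in $U$.
A path cannot enter $U$ from outside.
Hence, every bundle consists of some number $i \geq 0$ of arcs inside $U$, then at most one arc that leaves $U$, and then arcs outside~$U$.
In the ladder of this bundle, Eve plays as follows.
If no arc of the bundle leaves $U$, she takes $\kappa_i$.
If the arc $a$ of rung $i$ leaves $U$, she takes
\begin{itemize}[nosep]
\item $\kappa_{i+1}$, if the ladder comes before $\Lambda_a$;
\item a passage consistent with $\sigma$ that breaks rung $i$, if the ladder is $\Lambda_a$;
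\item $\kappa_i$, if the ladder comes after $\Lambda_a$.
\end{itemize}
\smallskip
The passage in the second case exists whatever the state at the entry is.
The resulting play is consistent with $\sigma$.
By Lemma~\ref{lem:thread}, it completes the threads of the arcs outside $U$ by case~(a), those of the arcs inside $U$ by case~(b), and those of the arcs that leave $U$ by case~(c).
This is a contradiction, as $\sigma$ is winning.
\end{proof}

We apply the lemma to the networks of Kasperski and Zieli\'nski~\cite{KZ}.
We need a statement about cuts rather than paths, so we include the proof.
Let $\varphi$ be a formula in conjunctive normal form with $n \geq 2$ clauses of three literals each, where no clause contains complementary literals.

The network $\net_0$ is a single arc, which also forms its only bundle.
The network $\net_{t+1}$ has nodes $z_0, \dots, z_n$, with source $z_0$ and sink $z_n$.
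For each occurrence $o$ of a literal in the $d$th clause, it contains a copy $\net_t^o$ of $\net_t$ with source $z_{d-1}$ and sink $z_d$.
The copies share no other nodes.
Its bundles are formed as follows: take occurrences $o$ and $o'$ of complementary literals, with $o$ in the earlier clause, and concatenate any bundle of $\net_t^o$ with any bundle of $\net_t^{o'}$.
By induction, every bundle of $\net_t$ has $2^t$ arcs and lies on a path from the source to the sink.

\begin{theorem}
\label{thm:gap}
Let $t \geq 0$.
Adam wins $\game(\net_t)$.
If $\varphi$ is satisfiable, then $\memof(\game(\net_t)) = 1$, and otherwise $\memof(\game(\net_t)) \geq 2^t$.
\end{theorem}

\begin{proof}
Adam wins by Lemma~\ref{lem:network}.

\step{One state suffices if $\varphi$ is satisfiable.}
We construct a path as in Lemma~\ref{lem:network}(a) by induction on~$t$.
For $t = 0$, take the only arc.
For $t+1$, fix a satisfying assignment and select a true literal occurrence in each clause.
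Concatenate the paths that the induction hypothesis gives in the selected copies.
Each bundle lies in two copies of which at most one is selected, so the path contains at most one of its arcs.

\step{Fewer than $2^t$ states do not suffice if $\varphi$ is unsatisfiable.}
By Lemma~\ref{lem:network}(b), it is enough to show that every set $A$ of arcs that meets all cuts of $\net_t$ contains a whole bundle.
This is clear for $t = 0$.
For $t+1$, call an occurrence $o$ \emph{heavy} if $A$ meets all cuts of $\net_t^o$.

Suppose that the $d$th clause has no heavy occurrence.
In each of its three copies, take a cut that $A$ does not meet.
Let $U$ be the union of these three cuts and all nodes of the copies for earlier clauses.
Then $U$ is a cut of $\net_{t+1}$, and the arcs that leave it are those that leave the three cuts in their copies.
So $A$ does not meet $U$, a contradiction.

Hence, every clause has a heavy occurrence.
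As $\varphi$ is unsatisfiable, two heavy occurrences are complementary, and they lie in different clauses.
By the induction hypothesis, $A$ contains a whole bundle of each of the two copies.
Together, these form a bundle of $\net_{t+1}$.
\end{proof}

\begin{corollary}
\label{cor:gap}
The following hold even on games that Adam wins.
\begin{enumerate}[label=(\alph*), nosep]
\item For every constant $g \geq 2$, it is NP-hard to distinguish $\memof(\game) = 1$ from $\memof(\game) \geq g$.
In particular, $\Mem_1$ is NP-complete.
\item Let $0 < \varepsilon < 1$.
Unless $\NP \subseteq \mathrm{DTIME}(2^{\mathrm{polylog}\, n})$, no polynomial-time algorithm distinguishes $\memof(\game) = 1$ from $\memof(\game) > (\log k)^{1-\varepsilon}$ on games with $k \geq 2$ target sets.
\end{enumerate}
\end{corollary}

\begin{proof}
The network $\net_t$ has $(3n)^t$ arcs.
Its number $K_t$ of bundles satisfies $K_0 = 1$ and $K_{t+1} \leq (3n)^2 K_t^2$, and hence $K_t \leq (3n)^{2^{t+1}}$.
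So $\game(\net_t)$ has size $n^{O(2^t)}$ and can be built within the same time bound.
Part~(a) follows from Theorem~\ref{thm:gap} with a constant $t \geq \log g$, together with Lemma~\ref{lem:upper}.

For~(b), choose an integer $c \geq 1$ with $(1 + 1/c)(1-\varepsilon) < 1$, and let $g = 2^t$ be the least power of two with $g \geq (\log n)^c$.
Then $\log k = O(g \log n) = O(g^{1+1/c})$, so $(\log k)^{1-\varepsilon} < g$ for large~$n$.
An algorithm as in~(b) would thus decide the satisfiability of $\varphi$ in time $n^{O(g)} = 2^{O((\log n)^{c+1})}$.
\end{proof}

\section{Other Memory Models}
\label{sec:models}

So far, the memory reads edges.
It \emph{reads only vertices} if $\mu(q,(u,v))$ depends only on $q$ and $v$, and it \emph{reads only colors} if this update depends only on $q$ and the colors of $v$.
In all three models, the strategy may depend on the arena.
Lower bounds on the memory carry over to the two weaker models, but our reductions also need the upper bounds to do so.
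We achieve this by adding colors that every play visits, as in the padding lemma of~\cite{Neider}.

\begin{lemma}[Padding]
\label{lem:padding}
Every game $\game$ that Adam wins can be transformed in polynomial time into a game $\game'$ with pairwise disjoint target sets of size at most two, such that the least number of states with which Adam wins $\game'$ equals $\memof(\game)$ in each of the three models.
\end{lemma}

\begin{proof}
First, replace every vertex with several colors by a path of vertices with one color each, whose last vertex inherits the owner and the outgoing edges.
Updates along this path can be merged into the updates along the edges that enter it, or into the initial state.
So this step preserves $\memof(\game)$, and we may assume that the target sets are disjoint.

Next, subdivide each edge $e$ by a new vertex $b_e$, and add a new vertex $a_e$ and the target set $\set{a_e, b_e}$.
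Also add new vertices $a_*$ and $b_*$ and the target set $\set{a_*, b_*}$.
The game $\game'$ starts with a forced path through all vertices $a_e$, followed by $a_*$, $b_*$ and the old initial vertex $s$.
Every play visits all new target sets on this path.
So the plays of $\game$ and $\game'$ correspond to each other and have the same winners.

A winning strategy in $\game'$ yields one in $\game$ with the same states: start in the state reached at $s$, and compose the updates along the two halves of each edge.
Conversely, let a winning strategy in $\game$ with initial state $q_0$ and update function $\mu$ be given.
In $\game'$, let the color of $\set{a_e, b_e}$ change each state $q$ to $\mu(q,e)$, and let the color of $\set{a_*, b_*}$ reset the state to $q_0$.
At all other vertices, the state is kept.
This memory reads only colors.
It is in state $q_0$ when the play first reaches $s$, and from then on it simulates the given memory.
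Making the corresponding moves, Adam wins.
\end{proof}

Lemma~\ref{lem:upper} holds in all three models with the same proof.
The transformation increases the size of a game only polynomially, and it translates strategies in polynomial time while preserving whether they win.
Hence, Corollaries~\ref{cor:exact} and~\ref{cor:gap} hold in all three models, and also for pairwise disjoint target sets.

\section{Conclusion}
\label{sec:conclusion}

For target sets of size at most two, deciding whether Adam wins with $m$ memory states is NP-complete for $m = 1$ and $\Sigma_2^p$-complete for every fixed $m \geq 2$.
The least sufficient number of states is NP-hard to approximate within any constant factor.
The games of~\cite{Neider} thus belong to a class of counterexamples to the four-state bound that is $\coNP^{\NP}$-hard to recognize.

The two reductions rest on the same two facts.
Adam can protect any one rung of a ladder positionally, but no memory state protects two rungs that are separated by a test.
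The first reduction uses this to erase information from his memory, and the second to charge him for threads that share a ladder.

Our proofs leave some questions unanswered.
Ladders contain cycles, so we do not determine the complexity of $\Mem_2$ on acyclic arenas, the other setting of~\cite{Neider}.
We also do not know whether a gap of more than one state is $\Sigma_2^p$-hard, or whether Adam's memory can be approximated in polynomial time within a polylogarithmic factor.

\paragraph{AI statement.}
This note was produced by an AI system (Claude, Anthropic).

\end{document}
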